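\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\G}{\mathbf{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\lift}[1]{\langle #1\rangle}

\begin{document}
\title{Nested Polar Codes over Large Groups Achieve Marton's Region in a Single Block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested polar codes for broadcast channels rely on a degradedness condition, which is usually bypassed by chaining several blocks. We show that a change of auxiliary variables suffices. Over a large enough group $\F_2^k$, with shared randomness and a small fraction of pilot symbols, Ar{\i}kan's transform has one chain of information sets that serves channel coding and source coding at all rates, up to a prescribed gap and with no exceptional index. Hence, for finite alphabets, one block of nested polar codes approaches every point of Marton's region, the Gelfand--Pinsker capacity, and the nested coset rate for computing sums in characteristic two over a multiple access channel. The group depends on the gap. We also show that the degradedness condition can lose rate, but loses none if the degrading map may act on a time-sharing variable.
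\end{abstract}

\section{Introduction}
Ar{\i}kan's polar codes \cite{arikan} have been extended to lossy source coding \cite{ku} and to asymmetric models \cite{hy,sp1}. Sahebi and Pradhan \cite{sp} treat several multi-terminal problems with one construction, in which a polar source code and a polar channel code over an Abelian group are nested. In the Berger--Tung, multiple access and multiple description problems, the codes nest because one underlying channel is degraded with respect to the other.

This argument fails for the rate $I(U;Y)-I(U;V)$ of Marton \cite{marton} and of Gelfand and Pinsker \cite{gp}. Goela, Abbe and Gastpar \cite{gag} assume degradedness, and their partially polarized indices need separate treatment. In \cite{sp}, the Markov chain $U\leftrightarrow X\leftrightarrow V$ is proposed as a sufficient condition for degradedness. The polar sets of less noisy pairs are aligned \cite{sr}, but those of general pairs are not \cite{hku,rsh}. The known remedies couple several blocks or alter the transform \cite{hu,sw}. In particular, chaining achieves Marton's region \cite{mhsu} and the Gelfand--Pinsker capacity \cite{engad}.

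The construction of \cite{sp} leaves two things free: the group may be larger than the alphabet, and the code may be conditioned on a time-sharing variable. We show that these two freedoms remove the obstacle. Our main result, Theorem \ref{thm:chain}, gives a symbol-by-symbol labeling for which the information sets depend only on the rate. The sets nest at every index, so neither chaining nor a side message is needed. The rates we obtain are not new. What is new is that the unmodified transform attains them in one block, with sets that are common to all channels. The price is a large group.

Section \ref{sec:prel} contains preliminaries, and Section \ref{sec:deg} determines whether the degradedness condition costs rate. Section \ref{sec:chain} constructs the information sets. They are applied to broadcast channels in Section \ref{sec:bc} and to computation over a multiple access channel (MAC) in Section \ref{sec:mac}. Section \ref{sec:disc} discusses limitations.

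\section{Preliminaries}\label{sec:prel}
\subsubsection{Channel Parameters}
Alphabets are finite, logarithms are binary, and $[N]=\{1,\dots,N\}$. For a channel $W$ with uniform input, $\bar I(W)$ is the mutual information and $P_e(W)$ is the least error probability. For binary inputs, $Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$. It satisfies $P_e\le Z\le2\sqrt{P_e}$ and does not decrease under degradation. A channel whose input alphabet is a group is \emph{symmetric} if for every $g$ there is a permutation $\pi_g$ with $W(\pi_gy|x+g)=W(y|x)$ for all $x,y$.

\subsubsection{Polar Codes over $\G=\F_2^k$}
Let $N=2^n$ and let $G_N$ be Ar{\i}kan's matrix. Take $A_1^N$ uniform on $\G^N$ and send $S_1^N=A_1^NG_N$ through $W$. The channel $W^{(i)}$ has input $A_i$ and output $(Y_1^N,A_1^{i-1})$. It is equivalent to $W^b$, where $b\in\{-,+\}^n$ is the binary expansion of $i-1$, with the leading digit applied first. The transforms $W^\pm$ preserve symmetry and degradation, and $\bar I(W^-)+\bar I(W^+)=2\bar I(W)$. If $W$ is symmetric, $W^+$ is equivalent to two independent uses of $W$ with the same input.

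Let $e_+(x)=x^2$ and $e_-(x)=2x-x^2$, and let $e_b$ be their composition along $b$. Each $e_b$ is increasing on $[0,1]$, and the average of $e_b(x)$ over strings of a given length is $x$.

The transform acts separately on the $k$ bit planes. Let $W[\ell]$ be the binary channel from the $\ell$th input bit to the output, the other bits being uniform. Discarding the past of the other planes degrades $W^b[\ell]$ to $(W[\ell])^b$. The Bhattacharyya recursion of \cite{arikan} and the union bound therefore give
\begin{equation}\label{eq:planes}
\begin{split}
Z(W^b[\ell])&\le e_b(Z(W[\ell])),\\
P_e(W^b)&\le k\,e_b\big(\max_\ell Z(W[\ell])\big).
\end{split}
\end{equation}

\subsubsection{Nested Polar Codes}
Any finite alphabet embeds in $\G_0=\F_2^a$ for some $a$. For $U\in\G_0$, the artificial channel $\W(U\to V)$ of \cite{sp} maps $x\in\G_0$ to $(V,x+U)$. Its symmetric capacity is $a-H(U|V)$.

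A \emph{nested polar code} is given by channels $W_s,W_c$ and sets $\A'\subseteq\A''\subseteq[N]$. Symbols outside $\A''$ are frozen to shared uniform values, and those in $\A''\setminus\A'$ carry the message. For $i\in\A'$, the encoder draws $A_i$ from its posterior under $W_s^{(i)}$. The decoder recovers the symbols in $\A''$ by successive cancellation for $W_c$. For a fixed group, both take $O(N\log N)$ operations. Error probabilities are averaged over independent uniform messages and over all randomness. For a given channel, the shared randomness can then be fixed.

\section{The Degradedness Condition}\label{sec:deg}
The chain $U\leftrightarrow X\leftrightarrow V$ does not imply degradedness. It holds, for example, whenever $X=(U,V)$. Let $U$ be a uniform bit, let $V$ be $U$ flipped with probability $0.2$, and let $Y$ be $U$ erased with probability $1/2$. Then $I(U;Y)>I(U;V)$. Yet $\W(U\to V)$ has error probability $0.2$, while $\W(U\to Y)$ has error probability $0.25$.

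Degradedness is a real restriction even after optimizing over $U$. Consider a state $V$ uniform on $\mathbb{Z}_q$ and an input $X\in\mathbb{Z}_q\setminus\{0\}$. The output $Y$ is $X'=V+X$, erased with probability $1/2$.

\begin{proposition}\label{prop:loss}
The Gelfand--Pinsker capacity of this channel is at least $\frac12\log q-O(1/q)$. If $P_{V|U}$ is degraded with respect to $P_{Y|U}$, then
\[
I(U;Y)-I(U;V)\le\frac12\log q-\frac{\log q}{128q}.
\]
\end{proposition}
\begin{IEEEproof}
For the first claim, take $X$ uniform and independent of $V$, and $U=X'$.

For the second, let $\nu$ be the output law of the degrading channel on an erasure. Then $P(v|u)\ge\nu(v)/2$, so $\nu\le2/q$. The set $E=\{v:\nu(v)\ge1/(2q)\}$ has $\nu(E)\ge1/2$, and hence $|E|\ge q/4$. Let $x(u)$ be a most likely value of $X'$ given $U=u$. Since $X'\ne V$, if $x(u)\in E$ then $P(X'\ne x(u)|u)\ge1/(4q)$, and so $H(X'|U=u)\ge(\log q)/(4q)$.

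If $P(x(U)\in E)\ge1/16$, this gives $H(X'|U)\ge(\log q)/(64q)$. If $P(X'\ne x(U))\ge1/16$, then $H(X'|U)\ge1/16$. Otherwise $P(X'\in E)\le1/8$, and Pinsker's inequality gives $H(X')\le\log q-1/32$. In every case, $I(U;Y)=\frac12I(U;X')$ obeys the stated bound.
\end{IEEEproof}

The loss disappears if both channels output a time-sharing variable, which the degrading map may change.

\begin{theorem}\label{thm:deg}
For any finite $(U,V,Y)$ and any $n\ge1$, there are finite $Q$ and $\tilde U$ with $(Q,\tilde U)\leftrightarrow(U,V)\leftrightarrow Y$ such that $Q$ is independent of $(U,V)$, the channel $P_{QV|\tilde U}$ is degraded with respect to $P_{QY|\tilde U}$, and
\begin{multline*}
I(\tilde U;Y|Q)-I(\tilde U;V|Q)\\
\ge I(U;Y)-I(U;V)-\frac{\log(nI(U;V)+1)+4}{n}.
\end{multline*}
\end{theorem}
\begin{IEEEproof}
Take $n$ independent copies of $(U,V)$. The strong functional representation lemma \cite{leg} gives a finite $\tilde U$, independent of $V_1^n$, with
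\[
H(U_1^n|\tilde U)\le nI(U;V)+\log(nI(U;V)+1)+4.
\]
Generate $Y_1^n$ memorylessly from $(U_1^n,V_1^n)$. Let $J$ be uniform on $[n]$ and independent of these variables. Set
\[
(U,V,Y)=(U_J,V_J,Y_J),\quad Q=(J,Y_1^{J-1},V_{J+1}^n).
\]
The Markov chain and the independence are immediate.

Put $O_j=(j,Y_1^j,V_{j+1}^n)$ for $0\le j\le n$. Up to relabeling, $(Q,Y)=O_J$ and $(Q,V)=O_{J-1}$. Consider the map that keeps $O_j$ for $j<n$ and replaces $O_n$ by a fresh sample of $O_0$. Since $O_0$ is independent of $\tilde U$, this map degrades $P_{QY|\tilde U}$ to $P_{QV|\tilde U}$. Finally,
\[
I(\tilde U;O_J)-I(\tilde U;O_{J-1})=\tfrac1nI(\tilde U;Y_1^n)
\]
by telescoping, and $I(\tilde U;Y_1^n)\ge nI(U;Y)-H(U_1^n|\tilde U)$.
\end{IEEEproof}

The same map degrades $\W(\tilde U\to Q,Y)$ to $\W(\tilde U\to Q,V)$. The channel input becomes a random function of $(\tilde U,Q,V)$, and the rate of the other receiver is unchanged. Thus every corner point of Marton's binning region is approached by auxiliary variables that satisfy the degradedness condition in this time-shared form.

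The lemma of \cite{leg} is used there to prove the Gelfand--Pinsker theorem. The variables $O_j$ are those of the Csisz\'ar--K\"orner sum identity \cite{ck}, and their cyclic use resembles the catalysts of \cite{duan}.

\section{Non-degraded Channels: One Chain of Information Sets}\label{sec:chain}
Theorem \ref{thm:deg} is tailored to one pair of channels and does not address partially polarized indices. We now give a different construction that has neither limitation.

Fix $\eta\in(0,1)$ and $\gamma\in(0,1/2)$. In each time slot, an independent variable $Q$ assigns a \emph{label} to the code symbol $S\in\G$.
\begin{itemize}
\item With probability $1-\eta$, the slot is a \emph{data slot}. Then $Q=(B,d)$ and the label is $BS+d\in\G_0$, where $d$ is uniform. The $a\times k$ matrix $B$ is drawn with independent columns, each set to zero with probability $1-\gamma$ and drawn uniformly otherwise. It is then conditioned to have rank $a$.
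\item With probability $\eta$, the slot is a \emph{pilot slot}. Then $Q=(h,d)$ and the label is the bit $h\cdot S+d$, where $d$ is a uniform bit. With equal probabilities, $h$ is uniform on $\G$ or uniform on the $k$ unit vectors.
\end{itemize}

Let $W$ have input alphabet $\G_0$ and let $W_0$ have binary input. The channel $\lift{W,W_0}$ has input $S$. It outputs $Q$ together with the label passed through $W$ in a data slot, or through $W_0$ in a pilot slot. We write $\lift W$ when $W_0$ has constant output. These channels are symmetric, because a shift of $S$ can be absorbed in $d$.

\begin{theorem}\label{thm:chain}
Fix integers $a,s\ge1$ and $\eta,z,\epsilon\in(0,1)$. There exist $k$ and $\gamma$ such that, for all large $N=2^n$, there are sets $\A_N(R)\subseteq[N]$, increasing in $R\in[0,a]$, with $\big|k|\A_N(R)|/N-R\big|\le\epsilon$ and with the following properties for all $R$, $W$ and $W_0$.
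\begin{enumerate}
\item[(a)] If $(1-\eta)\bar I(W)\le R-\epsilon$, then
\[
\sum_{i\notin\A_N(R)}\bar I\big(\lift W^{(i)}\big)\le N^{-s}.
\]
\item[(b)] If $(1-\eta)\bar I(W)\ge R+\epsilon$ and $Z(W_0)\le z$, then
\[
\sum_{i\in\A_N(R)}P_e\big(\lift{W,W_0}^{(i)}\big)\le N^{-s}.
\]
\end{enumerate}
\end{theorem}

Every index is covered by one of the two sums. The theorem also gives universality. Take $a=1$ and $W_0=W$, and recall that $Z(W)^2\le1-\bar I(W)^2$ \cite{arikan}. Then for $C\in(0,1)$, one information set of rate close to $C$ serves every binary-input channel with $\bar I(W)\ge C$, provided the decoder knows the channel. Without a labeling this is false \cite{hku}.

The labeling is a time-varying linear form of Gallager's alphabet extension \cite{gallager}. Its mixture of sparse and dense checks recalls Raptor codes \cite{raptor}. We first show that the early levels of the transform sort the indices by rate. We then bound all later levels by two erasure recursions, and show that these stay apart on every branch.

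\subsection{The first levels}
Put $\delta=\epsilon/4$ and fix $T=2^\tau\ge2$ with $2a/T\le\delta$. Let $k=2at$, where $t$ is a large power of two. We will choose $\gamma$ before $t$. Asymptotic notation refers to $t\to\infty$ and is uniform in $R$ and in the channels. Set
\[
r=\lfloor RT/(2a)\rfloor\le T/2,\qquad \rho=2ar/T\in(R-\delta,R].
\]
Let $\mathcal C\le\G^T$ be the code generated by the last $r$ rows of $G_T$, so that $|\mathcal C|=2^{t\rho T}$. Call $D\in\G$ \emph{heavy} if its Hamming weight exceeds $\sqrt k$.

\begin{lemma}\label{lem:count}
For large $t$ the following hold.
\begin{enumerate}
\item[(i)] Each column of $B$ is zero with probability at least $1-2\gamma$. For heavy $D$, each value of $BD$ has probability at most $2^{-a}(1+\xi)$, where $\xi=2^{-\Omega(\sqrt t)}$.
\item[(ii)] For $E\subseteq[T]$, at most $2^{t\rho|E|+o(t)}$ words of $\mathcal C$ have $E$ as their set of heavy coordinates.
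\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Before conditioning, each value of $BD$ has probability at most $2^{-a}+(1-\gamma)^{\sqrt k}$. The rank is less than $a$ with probability at most $2^a(1-\gamma/2)^k$. This gives (i).

Up to a column permutation, the rows of $G_T$ are the coefficient vectors of $(1+x)^i$ for $0\le i<T$. Since $(1+x)^T=1+x^T$, the last $r$ rows generate a binary cyclic code \cite{mcj}. Any $r$ cyclically consecutive coordinates form an information set. By averaging, some such window meets $E$ in at most $r|E|/T$ places. Hence at most $2^{kr|E|/T}=2^{t\rho|E|}$ words of $\mathcal C$ take prescribed values outside $E$. There are at most $(k+1)^{T\sqrt k}=2^{o(t)}$ ways to prescribe values that are not heavy.
\end{IEEEproof}

Now let $S_1^T=A_1^TG_T$, and send each $S_j$ through $t$ independent slots.

\begin{lemma}\label{lem:sort}
There is $c>0$, depending only on $a,\delta,\eta,z$, such that for every fixed $\gamma$ and all large $t$:
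\begin{enumerate}
\item[(i)] Under the hypothesis of (b), $A_{T-r+1}^T$ can be decoded from $A_1^{T-r}$ and the outputs of $\lift{W,W_0}$ with error probability at most $2^{-ct}$.
\item[(ii)] Under the hypothesis of (a), the mutual information between $A_1^{T-r}$ and the outputs of $\lift W$ is at most $2^{-\Omega(\sqrt t)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\bar W$ be the output law of $W$ for a uniform input. For $x\in\G$, define
\[
L_j(x)=\prod\frac{W(Y|Bx+d)}{\bar W(Y)},
\]
where the product is over the data slots that carry $S_j$. Given $S_1^T$, the slots are independent. In a data slot, the true label is uniform, and the label and output are independent of $B$. Hence
\begin{align}
\E\,L_j(S_j+D)&\le(1+\xi)^t\quad\text{for heavy }D,\label{eq:heavy}\\
\E\,\frac{L_j(S_j+D)}{L_j(S_j)}&\le1\quad\text{for all }D.\label{eq:all}
\end{align}
Moreover, $\log L_j(S_j)$ is a sum of $t$ i.i.d.\ terms $\iota$, with $\iota=0$ in pilot slots. They satisfy $\E\iota=(1-\eta)\bar I(W)$, $\iota\le a$ and $\E2^{-\iota}\le1$. By the Chernoff bound, the sum deviates from its mean by $\delta t$ or more with probability at most $2\cdot2^{-c_1t}$, where $c_1=c_1(a,\delta)>0$.

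(i) Here $\E\iota\ge\rho+2\delta$. The decoder knows the coset $S_1^T+\mathcal C$. It accepts a word $x_1^T$ of this coset if $L_j(x_j)\ge2^{t(\rho+\delta)}$ for all $j$. Among the accepted words, it chooses one with the largest likelihood in the pilot slots. The true word is rejected with probability at most $2T2^{-c_1t}$.

Consider $D_1^T\in\mathcal C$ with heavy set $E\ne\emptyset$. By \eqref{eq:heavy} and Markov's inequality, $S_1^T+D_1^T$ is accepted with probability at most $(1+\xi)^{tT}2^{-t(\rho+\delta)|E|}$. By Lemma \ref{lem:count}, all such words contribute at most $2^{-\delta t+o(t)}$.

Only $2^{o(t)}$ nonzero words remain. If $D_j\ne0$, each slot carrying $S_j$ is a pilot with $h\cdot D_j=1$ with probability at least $\eta/4$. The Bhattacharyya bound shows that such a word ties or beats the true word in pilot likelihood with probability at most $(1-\eta(1-z)/4)^t$. None of the three exponents depends on $\gamma$, and we let $c$ be half of the smallest.

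(ii) Here $\E\iota\le\rho-2\delta$. We use a soft covering argument in divergence, as in \cite{hk}. Comparison with independent $\bar W$-distributed outputs bounds the mutual information by $\E\log\Lambda$, where
\[
\Lambda=\frac1{|\mathcal C|}\sum_{D_1^T\in\mathcal C}\ \prod_{j=1}^TL_j(S_j+D_j).
\]
Let $\mathcal T$ be the event that $L_j(S_j)\le2^{t(\rho-\delta)}$ for all $j$. For a word with heavy set $E$, apply \eqref{eq:heavy} to $j\in E$ and \eqref{eq:all} to $j\notin E$. The expectation of its product on $\mathcal T$ is at most $(1+\xi)^{tT}2^{t(\rho-\delta)(T-|E|)}$. At most $|\mathcal C|$ words have $E=[T]$, and Lemma \ref{lem:count} counts the others. Thus
\[
\E[\Lambda\mathbf 1_{\mathcal T}]\le(1+\xi)^{tT}\big(1+2^{-\delta t+o(t)}\big).
\]
Since $\Lambda\le2^{atT}$ and $P(\mathcal T^c)\le2T2^{-c_1t}$,
\begin{align*}
\E\log\Lambda&\le(\log e)\,\E[(\Lambda-1)\mathbf 1_{\mathcal T}]+atT\,P(\mathcal T^c)\\
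&\le2^{-\Omega(\sqrt t)}.
\end{align*}
\end{IEEEproof}

\subsection{Comparison with erasure channels}
Every long string of signs begins with exactly one of the strings
\[
+^j-\quad(0\le j<\log t),\qquad +^{\log t}b\quad(b\in\{-,+\}^\tau).
\]
Call these \emph{leaves}. Since $+^{\log t}$ gives $t$ uses with the same input, the leaves of the second kind give the $T$ synthetic channels of the experiment in Lemma \ref{lem:sort}. Call the last $r$ of them \emph{high}, and call all other leaves \emph{low}.

Let $p=4^{s+3}$, and choose $\gamma$ so small that
\begin{equation}\label{eq:gamma}
(1-2\gamma)^{pT}\ge2^{-c/4}.
\end{equation}
This is possible because $c$ does not depend on $\gamma$. With $\lambda=\eta(1-z)/(2k)$, assign to each leaf the pair
\[
(\alpha,\beta)=\begin{cases}
\big(2^{1-ct/2},\ (1-2\gamma)^{tT}\big)&\text{if it is high},\\
\big(1-\lambda^T,\ 1-k^{-2pT}\big)&\text{if it is low}.
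\end{cases}
\]
If the string of the index $i$ is a leaf followed by $b$, put $\alpha_i=e_b(\alpha)$ and $\beta_i=e_b(\beta)$.

\begin{lemma}\label{lem:compare}
For large $t$, all $N\ge tT$ and all $i\in[N]$, the hypothesis of (b) implies $P_e(\lift{W,W_0}^{(i)})\le k\alpha_i$. The hypothesis of (a) implies $\bar I(\lift W^{(i)})\le k(1-\beta_i)$.
\end{lemma}
\begin{IEEEproof}
For the first claim, by \eqref{eq:planes} it suffices to show that every plane of a leaf channel has Bhattacharyya parameter at most $\alpha$. At a high leaf, this follows from Lemma \ref{lem:sort}(i). For the low leaves, note that a slot is a pilot with $h$ equal to the $\ell$th unit vector with probability at least $\eta/(2k)$. Hence $Z(\lift{W,W_0}[\ell])\le1-\lambda$. A leaf has at most $\tau$ minus signs. The map $e_-$ squares $1-x$, and $e_+$ does not decrease it. So \eqref{eq:planes} gives the bound $1-\lambda^T$.

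For the second claim, consider first a high leaf. Let $J\subseteq[k]$ be the set of planes whose column of $B$ is nonzero in some data slot among its $tT$ slots. The data labels depend only on these planes, and the pilot outputs are constant. The leaf channel is therefore degraded with respect to the channel $x\mapsto(J,x_J)$. The latter erases each plane with probability at least $\beta$, by Lemma \ref{lem:count}(i). Given the erasure patterns, the planes are independent, and each plane by itself sees a memoryless erasure channel. Summing over the planes gives the bound $k(1-e_b(\beta))$.

A low leaf has $\bar I\le2^{-\Omega(\sqrt t)}$. For leaves of the second kind, this is Lemma \ref{lem:sort}(ii). The channel at $+^j-$ is degraded with respect to the channel at $+^{\log t}-$. The symmetric capacity of the latter is the average over the first $T/2$ leaves of the second kind, all of which are low.

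By symmetry, each conditional output law of a leaf has divergence $\bar I$ from the average output law. By Pinsker's inequality, any two conditional output laws of a low leaf are within total variation $2\sqrt{\bar I}\le1-\beta$ for large $t$. A channel with this property satisfies $I(M;Y)\le(1-\beta)I(M;X)$ for every chain $M\leftrightarrow X\leftrightarrow Y$ \cite{cohen}. The right side is the information delivered by a channel that erases $X$ with probability $\beta$.

As in \cite{pw}, replace the copies of the leaf channel by such erasure channels one at a time. At each step, apply the inequality with $M$ the current input symbol, conditioned on the past symbols and on the other outputs. The mutual information never decreases, and it ends at $k(1-e_b(\beta))$.
\end{IEEEproof}

\subsection{Separation on every branch}
For $\alpha,\beta\in(0,1)$, define
\[
\Psi(\alpha,\beta)=\frac{\alpha(1-\beta)}{\beta^p(1-\alpha)^p}.
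\]
\begin{lemma}\label{lem:sep}
If $\Psi(\alpha,\beta)\le p^{-2}$, then for either sign,
\[
\Psi(e_\pm(\alpha),e_\pm(\beta))\le\frac4p\,\Psi(\alpha,\beta).
\]
\end{lemma}
\begin{IEEEproof}
The substitution $(\alpha,\beta)\mapsto(1-\beta,1-\alpha)$ preserves $\Psi$ and exchanges the two signs. For the plus sign, the ratio of the new value to the old one is
\[
\frac{\alpha(1+\beta)}{\beta^p(1+\alpha)^p}\le\frac{2\alpha}{\beta^p(1+p\alpha)}.
\]
If $\beta^p\ge1/2$, this is at most $4/p$. Otherwise $1-\beta>1/(2p)$. Then $\alpha/\beta^p\le2p\Psi(\alpha,\beta)\le2/p$, and the ratio is again at most $4/p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:chain}]
For large $t$, a high leaf has $\Psi\le2^{p+1-ct/4}$ by \eqref{eq:gamma}, and a low leaf has $\Psi\le2^pk^{-2pT}\lambda^{-pT}$. Both bounds tend to zero. Take $t$ so large that both are at most $p^{-2}$. Leaves have length at most $\log(tT)$, so iterating Lemma \ref{lem:sep} gives, for every $i$,
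\begin{equation}\label{eq:every}
\min\{\alpha_i,1-\beta_i\}\le\sqrt{\Psi(\alpha_i,\beta_i)}\le(tT/N)^{s+2}.
\end{equation}
Define
\[
\A_N(R)=\{i:\alpha_i\le1-\beta_i\}.
\]
By Lemma \ref{lem:compare} and \eqref{eq:every}, the sums in (a) and (b) are at most $kN(tT/N)^{s+2}$. This is at most $N^{-s}$ for large $N$.

Increasing $R$ turns low leaves into high ones. For large $t$, this decreases both $\alpha$ and $\beta$, so the sets increase.

It remains to count. The descendants of the high leaves form a fraction $r/(tT)=\rho/k$ of all indices. For large $N$, \eqref{eq:every} gives $\beta_i\ge1/2$ outside $\A_N(R)$ and $1-\alpha_i\ge1/2$ inside it. The erasure recursion preserves averages. Hence at most a fraction $2(1-2\gamma)^{tT}$ of the descendants of high leaves lie outside the set, and at most a fraction $2\lambda^T$ of the other indices lie inside it. Therefore
\[
\big|k|\A_N(R)|/N-\rho\big|\le2a(1-2\gamma)^{tT}+2k\lambda^T.
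\]
Since $T\ge2$, this is less than $\delta$ for large $t$.
\end{IEEEproof}

\section{The Broadcast Channel}\label{sec:bc}
Consider a memoryless channel $p(y_1,\dots,y_K|x,v)$ with an i.i.d.\ state $V$ known noncausally to the encoder. The state may be constant. Fix a law $p(u_1,\dots,u_L,x|v)$, and call $U_1,\dots,U_L$ \emph{layers}. Each receiver has a nonempty ordered list of layers to decode, and each layer is on some list. Let $D_{j,m}$ denote the layers that precede $U_m$ on the list of receiver $j$.

\begin{theorem}\label{thm:layers}
Suppose that, whenever receiver $j$ lists $U_m$,
\[
0<R_m<I(U_m;Y_jD_{j,m})-I(U_m;VU_1^{m-1}).
\]
For every $s$ there is a $k$ with the following property. For large $N=2^n$, $L$ nested polar codes of length $N$ over $\F_2^k$, using shared randomness and the same $N$ channel uses, deliver messages of rates at least $R_m$ to the receivers that list them. The error probability is $O(N^{-s})$.
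\end{theorem}

The case $K=L=1$ gives the Gelfand--Pinsker capacity.

\begin{IEEEproof}
\emph{Pilots.} The first layer on list $j$ has $I(U_m;Y_j)>I(U_m;V)$. Hence $p(y_j|x,v)$ depends on $x$ for some state of positive probability. Choose maps $x_{j,0}(v)$ and $x_{j,1}(v)$ that differ only at this state and give different laws of $Y_j$.

All layers use the same slot types, and their labelings $Q_m$ are otherwise independent. In a pilot slot, a shared uniform pair $(m,j)$ is drawn. The encoder sends $x_{j,b}(V)$, where $b$ is the label of layer $m$. Each receiver thus observes the pilot labels of each layer through a binary channel with $Z\le z$, for a fixed $z<1$.

\emph{Codes.} Embed all auxiliary alphabets in $\G_0$ and put
\begin{align*}
W_{s,m}&=\W(U_m\to V,U_1^{m-1}),\\
W_{c,j,m}&=\W(U_m\to Y_j,D_{j,m}).
\end{align*}
Apply Theorem \ref{thm:chain} with $2s$ in place of $s$. Layer $m$ uses the sets
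\begin{align*}
\A_m'&=\A_N\big((1-\eta)\bar I(W_{s,m})+\epsilon\big),\\
\A_m''&=\A_N\big((1-\eta)\min_j\bar I(W_{c,j,m})-\epsilon\big),
\end{align*}
where $j$ ranges over the receivers that list it. For small $\eta$ and $\epsilon$, these sets are nested, and the message rate is at least
\[
(1-\eta)\big(\min_j\bar I(W_{c,j,m})-\bar I(W_{s,m})\big)-4\epsilon\ge R_m.
\]

Each data slot has a shared uniform dither $\Delta_m\in\G_0$ for each layer. The layers are encoded in order. The encoder for $\lift{W_{s,m}}$ is given $Q_m$ and, in the data slots, $(V,U_1^{m-1},\Delta_m)$. It produces a codeword, and $U_m$ is set to its label plus $\Delta_m$. In the data slots, $X$ is then drawn from $p(x|u_1^L,v)$.

Receiver $j$ decodes its layers in order by successive cancellation, using $W_{c,j,m}$ and its pilot channel. It computes $U_m$ after each layer.

\emph{Errors.} Define an ideal law $P$ as follows. The transform inputs of all layers are independent and uniform. In the data slots, $(V,U_1^L,X,Y_1^K)$ has the design law, independently of the codewords and labelings, and $\Delta_m$ is defined as $U_m$ plus the label. Labelings and pilot slots are as above.

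Each $B$ has full rank. Under $P$, the dithers are therefore uniform and independent of the states and labelings, as they are in the actual scheme. Given the slot types, the labelings and dithers of later layers are independent of the states and of layers $1,\dots,m$. Earlier layers affect layer $m$ only through $U_1^{m-1}$. Hence, when $P$ is factored in the order of encoding, the conditional law of the $i$th transform input of layer $m$ is its posterior under $\lift{W_{s,m}}^{(i)}$.

The actual law $\hat P$ has the same factors, except that those with $i\notin\A'_m$ are uniform. The chain rule and part (a) give
\[
D(P\|\hat P)=\sum_m\sum_{i\notin\A'_m}\bar I\big(\lift{W_{s,m}}^{(i)}\big)\le LN^{-2s}.
\]
Under $P$, a union bound over the first wrong decision and part (b) bound the error probability by $KLN^{-2s}$. Pinsker's inequality completes the proof.
\end{IEEEproof}

Now take two receivers and no state. For a law of $(U_0,U_1,U_2,X)$, write $\mu=\min_jI(U_0;Y_j)$, $I_j=I(U_j;Y_j|U_0)$ and $I_{12}=I(U_1;U_2|U_0)$. Marton's region with a common message \cite{marton,lkp} is the union over such laws of the nonnegative triples with
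\begin{gather*}
R_0\le\mu,\qquad R_0+R_j\le I(U_0U_j;Y_j)\quad(j=1,2),\\
R_0+R_1+R_2\le\mu+I_1+I_2-I_{12}.
\end{gather*}

\begin{theorem}\label{thm:marton}
For every finite two-receiver memoryless broadcast channel, each point of Marton's region is approached arbitrarily closely by the single-block codes of Theorem \ref{thm:layers}, with at most five layers.
\end{theorem}
\begin{IEEEproof}
We first arrange that $R_0+R_j\le\mu+I_j$ for both $j$, by an argument in the spirit of \cite{lkp}. Suppose that $I(U_0;Y_1)\ge I(U_0;Y_2)$. Append to $U_0$ a copy of $U_2$ that is revealed, independently, with probability $\theta$. Increase $\theta$ from zero until $I(U_0;Y_1)=I(U_0;Y_2)$ or $\theta=1$. The first three bounds do not decrease. Neither does the sum bound, because
\[
I(U_1;Y_1|U_0U_2)\ge I(U_1;Y_1|U_0)-I(U_1;U_2|U_0).
\]
The desired inequality for $j=2$ holds throughout. For $j=1$, it holds if equality is reached. If instead $\theta=1$, then $I_2=I_{12}=0$, and it follows from the sum bound.

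Next, move $(R_j-I_j)^+$ of each private rate into the common layer. If necessary, move more until the remaining private rates sum to at most $(I_1+I_2-I_{12})^+$. The inequalities above show that at most $\mu-R_0$ is moved in total. For some $\omega\in[0,1]$, the remaining pair is dominated by
\[
\omega\big((I_1-I_{12})^+,I_2\big)+(1-\omega)\big(I_1,(I_2-I_{12})^+\big).
\]

Let $\Theta$ be a shared independent bit with mean $\omega$, regarded as a state that is also part of both outputs. Use the layers
\[
U_0,\quad\Theta U_2,\quad\Theta U_1,\quad(1-\Theta)U_1,\quad(1-\Theta)U_2.
\]
Receiver $j$ decodes $U_0$ and then the two layers formed from $U_j$. The rate bounds of Theorem \ref{thm:layers} are at least $\mu$, $\omega I_2$, $\omega(I_1-I_{12})$, $(1-\omega)I_1$ and $(1-\omega)(I_2-I_{12})$, respectively.

Delete each private layer for which this number is not positive. The other estimates remain valid, since they use only $(\Theta,U_0)$ as side information at the decoders. If $\mu=0$, make $U_0$ part of the shared state instead of a layer. Omit any receiver whose list is empty, and apply Theorem \ref{thm:layers}.
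\end{IEEEproof}

\section{Computation over MAC}\label{sec:mac}
The labeling is affine, so it respects sums. The rate below is that of nested coset codes \cite{pp}. It is stated for polar codes in \cite{sp}, without a proof of the required nesting.

\begin{theorem}
Let a memoryless MAC have input alphabets $\F_2^a$ and a finite output $Y$. Let $X_1,X_2$ be independent inputs, and let
\[
0<R<\min_jH(X_j)-H(X_1+X_2|Y).
\]
For every $s$ there is a $k$ such that, with shared randomness and one nested polar code over $\F_2^k$ per user, the receiver can recover the bitwise sum of two messages of rate at least $R$ with error probability $O(N^{-s})$.
\end{theorem}
\begin{IEEEproof}
We first find pilots. Suppose that $p(y|x_1,x_2)=f(y,x_1)+g(y,x_2)$. By moving $\min_{x_1}f(y,x_1)$ from $f$ to $g$, we may take $f,g\ge0$. Their sums over $y$ are constants, so the channel is a mixture of a channel from $X_1$ alone and a channel from $X_2$ alone. Then $H(X_1+X_2|Y)\ge\min_jH(X_j)$, contrary to the hypothesis.

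Hence there are inputs $x_{j,0},x_{j,1}$ for which
\[
\sum_{b_1,b_2}(-1)^{b_1+b_2}p(\cdot|x_{1,b_1},x_{2,b_2})\ne0.
\]
In a pilot slot, user $j$ sends $x_{j,b_j}$, where $b_j$ is its label. For independent uniform labels, the channel $W_0$ from $b_1+b_2$ to $Y$ has $Z(W_0)<1$.

The users share the slot types, $B$ and $h$, and have independent offsets $d_j$ and dithers $\Delta_j$. Both use the sets
\begin{align*}
\A'&=\A_N\big((1-\eta)(a-\min_jH(X_j))+\epsilon\big),\\
\A''&=\A_N\big((1-\eta)(a-H(X_1+X_2|Y))-\epsilon\big),
\end{align*}
taken with exponent $2s$. The message rate is at least $R$ for small $\eta$ and $\epsilon$. User $j$ encodes for $\lift{\W(X_j\to0)}$, where $0$ denotes a constant, and sends its label plus $\Delta_j$ in the data slots.

Under the ideal law, the two codewords are independent and uniform, and they remain independent given the labelings and dithers. As in Theorem \ref{thm:layers}, part (a) bounds the divergence of this law from the actual one by $2N^{-2s}$. The receiver adds the offsets, the dithers and the frozen symbols. Under the ideal law, it then sees the sum of the codewords through $\lift{\W(X_1+X_2\to Y),W_0}$. By part (b), it recovers the sum of the transform inputs with error probability at most $N^{-2s}$. This sum contains the sum of the messages, and Pinsker's inequality finishes the proof.
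\end{IEEEproof}

\section{Other Problems and Discussion}\label{sec:disc}
In the problems above, the misalignment of polar sets can be removed by the choice of auxiliary variables, with the transform left unchanged. The result is structural rather than practical. Direct successive cancellation costs $O(4^kN\log N)$ operations, and our $k$ grows as the gap in rate shrinks. Our error bounds are polynomial in $N$, whereas chaining gives stretched exponential bounds with small alphabets. We do not know the least group size needed for a given gap.

Theorem \ref{thm:deg} applies to any triple, including those of a wiretap channel. Theorem \ref{thm:chain} needs pilots that one observer sees and the other does not, so it does not cover general wiretap channels. We have not treated sums in odd characteristic or over groups such as $\mathbb{Z}_4$. Finally, Theorem \ref{thm:marton} concerns an inner bound, which can be strictly smaller than the capacity region \cite{hll}.

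\begin{thebibliography}{99}
\bibitem{arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{ku} S. B. Korada and R. Urbanke, ``Polar codes are optimal for lossy source coding,'' arXiv:0903.0307.
\bibitem{hy} J. Honda and H. Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{sp1} A. G. Sahebi and S. S. Pradhan, ``Nested polar codes achieve the Shannon rate-distortion function and the Shannon capacity,'' arXiv:1401.6482.
\bibitem{sp} A. G. Sahebi and S. S. Pradhan, ``Polar codes for some multi-terminal communications problems,'' arXiv:1401.7006.
\bibitem{marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
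\bibitem{gp} S. I. Gelfand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, 1980.
\bibitem{gag} N. Goela, E. Abbe, and M. Gastpar, ``Polar codes for broadcast channels,'' arXiv:1301.6150.
\bibitem{sr} D. Sutter and J. M. Renes, ``Universal polar codes for more capable and less noisy channels and sources,'' arXiv:1312.5990.
\bibitem{hku} S. H. Hassani, S. B. Korada, and R. Urbanke, ``The compound capacity of polar codes,'' in \emph{Proc. Allerton Conf.}, 2009.
\bibitem{rsh} J. M. Renes, D. Sutter, and S. H. Hassani, ``Alignment of polarized sets,'' arXiv:1411.7925.
\bibitem{hu} S. H. Hassani and R. Urbanke, ``Universal polar codes,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{sw} E. \c{S}a\c{s}o\u{g}lu and L. Wang, ``Universal polarization,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{mhsu} M. Mondelli, S. H. Hassani, I. Sason, and R. Urbanke, ``Achieving Marton's region for broadcast channels using polar codes,'' arXiv:1401.6060.
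\bibitem{engad} E. En Gad, Y. Li, J. Kliewer, M. Langberg, A. Jiang, and J. Bruck, ``Asymmetric error correction and flash-memory rewriting using polar codes,'' arXiv:1410.3542.
\bibitem{leg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{duan} R. Duan, Y. Feng, X. Li, and M. Ying, ``Multiple-copy entanglement transformation and entanglement catalysis,'' \emph{Phys. Rev. A}, vol. 71, 2005.
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{raptor} A. Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{mcj} J. L. Massey, D. J. Costello, and J. Justesen, ``Polynomial weights and code constructions,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
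\bibitem{hk} J. Hou and G. Kramer, ``Informational divergence approximations to product distributions,'' in \emph{Proc. Canadian Workshop Inf. Theory}, 2013.
\bibitem{cohen} J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, and G. Zbaganu, ``Relative entropy under mappings by stochastic matrices,'' \emph{Linear Algebra Appl.}, vol. 179, 1993.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.
\bibitem{lkp} Y. Liang, G. Kramer, and H. V. Poor, ``On the equivalence of two achievable regions for the broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{pp} A. Padakandla and S. S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' arXiv:1301.5684.
\bibitem{hll} M. Huang, Y. Liu, and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869.
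\end{thebibliography}
\end{document}
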